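# Sign Laws for Learned Damping with Integrators of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a differential equation is fitted to sampled data through a numerical integrator, a damped oscillation may be learned as a growing one. Lu and Tsai analyzed the sign of the learned damping for five methods of order at most three, and left the classical fourth-order Runge–Kutta method (RK4) open. For conservative data, this paper proves a sign law for every method whose stability function is a Padé approximant of the exponential, at every step size below the Nyquist limit. For damped data, the explicit Taylor-type method of order $p$ is free of anti-damping exactly when $p=1$ or $p\equiv2\pmod4$. An exact anti-damping threshold is found for every other order except five, which settles RK4. These results concern the minimizer that converges to the true eigenvalue. Every one-step method of order at least three with a rational stability function also has global minimizers that rotate in the wrong direction. Only the stability function of the implicit midpoint rule gives the correct signs at all global minimizers for conservative data.

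## 1 Introduction

Models in engineering and the life sciences are often obtained by fitting a vector field to snapshots of a process. Each candidate field must be integrated numerically before it can be compared with the snapshots, so the fitted model absorbs the error of the integrator. Lu and Tsai [1] showed that this error can turn decay into growth.

We use their scalar model. The data $Z_n=Z_0e^{\lambda nh}$, with $Z_0\ne0$, are observed every $m$ steps. The integrator has a real rational stability function $R$ with $R(0)=R'(0)=1$. The learned eigenvalue is $\hat\lambda=\xi/h$, where $\xi$ solves
$$\min_{\xi\in\mathbb C}\ \sum_{n=1}^N\big|R(\xi)^{mn}Z_0-Z_{mn}\big|^2. \tag{1}$$
Write $z=\lambda h=a+i\theta$. We call the data *admissible* if $a\le0$ and $0<\theta<\pi$. The bound $\theta<\pi$ is the Nyquist condition, and negative frequencies follow by conjugation. An *exact fit* is a root of
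$$R(\xi)=e^{z}. \tag{2}$$
Exact fits are global minimizers of (1), and for $m=1$ there are no others.

The main result of [1] (Theorem 2.1 and Corollary 2.1 there) places $\xi$ in the stability region. It deduces sign information for the two Euler methods, RK2, the implicit midpoint rule and, for small $h$, RK3. The RK4 case is posed for future work in [1, Remark 2.1]. Three questions remain.

- **Q1.** *How does the sign of $\operatorname{Re}\hat\lambda$ depend on the order when $h$ is not small?*
- **Q2.** *How much damping must the data have in order to be learned as damped?*
- **Q3.** *For which methods does every global minimizer have the correct signs?*

The paper makes the following contributions.

- Theorem 2.1 answers Q1 for conservative data, for the whole Padé table and all $0<\theta<\pi$. This covers all methods in [1, Corollary 2.1], RK4, and the Taylor, Gauss, Radau IIA and Lobatto IIIC families.
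- Theorem 2.2 identifies the Taylor-type methods that never learn anti-damping, which have arbitrarily high order. It answers Q2 exactly for the others, except at order five. RK4 can learn growth precisely when the data keep more than half of their amplitude per step.
- Theorem 3.1 addresses Q3 for all rational stability functions. It gives an order barrier and characterizes the implicit midpoint rule.

### Related works

**Learned eigenvalues.** Terakawa, Matsubara and Yaguchi [2] derived (2), noted that its solution is not unique, and computed an example in which RK4 learns growth; see also [3]. Farenga and Manzoni [4] also show that the stability region constrains the learned spectrum. Inverse modified equations [5] describe the learned field by an expansion in $h$. Our results locate the solution of (2) relative to the imaginary axis at finite $h$.

**Stability regions.** The closest work on Taylor polynomials is that of Ketcheson, Kocsis and Lóczi [6]. They compute the modulus on the imaginary axis and deduce its pattern modulo four near the origin. They also find the limiting positions of the boundary crossings as the order grows. The period four and the limit $\pi/2$ below reflect those results. What is new here is control of the solution of (2) at each fixed order, on the full Nyquist band and for arbitrary damping.

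**Classical tools.** We use Ehle's theorem [7], standard Padé identities [8, §IV.3], and Schur's theorem on the Galois groups of the Taylor polynomials [9, 10]. The positivity argument in Section 3 is of the kind used for Dahlquist's second barrier [11].

## 2 Linear systems learning with Padé methods

We first single out the exact fit that converges to $\lambda$. We then give its sign for conservative data and for damped data. The longer proofs are in the Appendix.

For $k,j\ge0$ with $p=k+j\ge1$, set $d=k-j$ and
$$P_{k,j}(\xi)=\sum_{n=0}^k\frac{k!\,(p-n)!}{(k-n)!\,p!}\frac{\xi^n}{n!},\qquad R_{k,j}=\frac PQ,\qquad P=P_{k,j},\quad Q(\xi)=P_{j,k}(-\xi).$$
Then $R_{k,j}(\xi)=e^\xi+O(\xi^{p+1})$. The Gauss, Radau IIA and Lobatto IIIC methods have $d=0,-1,-2$, respectively [8]. A method is of *Taylor type* if its stability function is $T_p=R_{p,0}=\sum_{n\le p}\xi^n/n!$. This includes RK1–RK4, and Taylor series and explicit Euler extrapolation methods of every order.

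**Definition 2.1.** Fix $\lambda$ with $\operatorname{Im}\lambda>0$. A *principal branch* is a solution $\xi$ of (2) that is continuous for $0\le h<\pi/\operatorname{Im}\lambda$ and vanishes at $h=0$.

**Lemma 2.1.** *A principal branch exists, and every principal branch has $\operatorname{Im}\hat\lambda>0$. It is unique, and smooth in $h$ and $\lambda$, as long as it avoids the critical points of $R$. For $R=R_{k,j}$,*
$$\frac{R'}{R}=1-u,\qquad u=\frac{c\,\xi^p}{PQ},\qquad c=(-1)^j\frac{k!\,j!}{(p!)^2}. \tag{3}$$

*Proof.* For small $h$, the local inverse of $R$ gives $\xi=\lambda h+O(h^2)$. The value $e^z$ is nonreal, whereas $R$ is real or infinite on $\mathbb R\cup\{\infty\}$. So the roots of (2) stay finite and nonreal, and they can be followed continuously. Uniqueness and smoothness follow from the implicit function theorem. Finally, $Q^2(R'-R)$ is a polynomial of degree $p$ with leading coefficient $-c$, and it is $O(\xi^p)$. It therefore equals $-c\xi^p$. ∎

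### 2.1 The sign learned from conservative data

Put $\sigma_d=\operatorname{sign}(d)\,(-1)^{\lceil|d|/2\rceil}$, so that $\sigma_0=0$.

**Theorem 2.1 (Sign law for the Padé table).** *Let $R=R_{k,j}$ and $\operatorname{Re}\lambda=0$. On any principal branch the following hold for all $0<\theta<\pi$.*

1. *If $d$ is even, then $\operatorname{sign}\operatorname{Re}\hat\lambda=\sigma_d$.*
2. *If $d$ is odd, there is $\theta^*\in(\pi/2,\pi]$ such that $\operatorname{sign}\operatorname{Re}\hat\lambda=\sigma_d\operatorname{sign}(\theta^*-\theta)$.*

*If $|d|=1$, then $\theta^*=\pi$. For $T_p$ with odd $p\ge3$, the sign does change: $\theta^*<2.4$, with $\theta^*=2\pi/3$ for RK3 and $\theta^*\to\pi/2$ as $p\to\infty$.*

In particular, RK4 learns an expansive system from every admissible conservative data set.

### 2.2 The sign learned from damped data

Let $\varphi(y)$ be the continuous argument of $T_p(iy)$ with $\varphi(0)=0$.

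**Lemma 2.2.** *Let $p\ge3$ and $p\ne5,6$. There is $y_p\le3.5$ such that, on $[0,y_p]$, $T_p(iy)\neq0$ and $\varphi'>0$, and $\varphi(y_p)=\pi$.*

For these orders we can define a function $\alpha_p$ on $[0,\pi]$ by
$$\alpha_p(\varphi(y))=\log|T_p(iy)|,\qquad 0\le y\le y_p. \tag{4}$$

**Theorem 2.2 (Exact anti-damping threshold).** *Let $R=T_p$, and let $\hat\lambda$ come from any principal branch.*

1. *If $p=1$ or $p\equiv2\pmod4$, then $\operatorname{Re}\hat\lambda<0$ for all admissible data. For every other $p$, some admissible data with $a<0$ give $\operatorname{Re}\hat\lambda>0$.*
2. *If $p\ge3$ and $p\ne5,6$, then for all admissible data*
$$\operatorname{sign}\operatorname{Re}\hat\lambda=\operatorname{sign}\big(a-\alpha_p(\theta)\big).$$
3. *If $p\ge7$, then $|\alpha_p(\theta)|\le1.15\cdot3.5^{\,p+1}/(p+1)!$.*

**Corollary 2.1 (RK4).** *For admissible data, let $y\in(0,\sqrt6)$ be the unique solution of*
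$$\cot\theta=\frac{1-y^2/2+y^4/24}{y-y^3/6}.$$
*The principal branch of RK4 is expansive if and only if*
$$e^{2a}>1-\frac{y^6}{72}+\frac{y^8}{576}.$$
*For a given $a\le0$, this happens at some admissible frequency if and only if $e^a>1/2$.*

*Proof.* Here $y_4=\sqrt6$. The polynomial on the right is $|T_4(iy)|^2$, which decreases from $1$ to $1/4$ on $[0,\sqrt6]$. Apply Theorem 2.2(2). ∎

**Table 1.** Sign of $\operatorname{Re}\hat\lambda$ for $T_p$. A "then" marks the change at $\theta^*$.

| Order | $a=0$ | $a<0$ |
|---|---|---|
| $p=1$ and $p=2,6,10,\dots$ | $-$ | $-$ |
| $p=3,7,11,\dots$ | $+$, then $-$ | $+$ iff $a>\alpha_p(\theta)$ |
| $p=4,8,12,\dots$ | $+$ | $+$ iff $a>\alpha_p(\theta)$ |
| $p=9,13,17,\dots$ | $-$, then $+$ | $+$ iff $a>\alpha_p(\theta)$ |
| $p=5$ | $-$, then $+$ | both signs occur |

Thus raising the order does not steadily worsen the artifact on the principal branch. Its sign is periodic in $p$, and the range of damping it affects shrinks factorially.

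**Remark 2.1.** Order five is exceptional because $\operatorname{Im}T_5(iy)>0$ for all $y>0$. The phase never reaches $\pi$, so (4) does not define a threshold on the whole band.

**Remark 2.2.** Ehle's theorem [7] states that $|R_{j,k}|\le1$ on the closed left half-plane when $0\le k-j\le2$. Since $R_{k,j}(\xi)=1/R_{j,k}(-\xi)$, every exact fit to data with $a<0$ is damped when $0\le d\le2$.

## 3 Linear systems learning with general one-step methods

An optimizer need not find the principal branch, so we now consider all exact fits. We say that $R$ has order at least $q$ if $R(\xi)=e^\xi+O(\xi^{q+1})$.

**Theorem 3.1 (Order barrier and uniqueness of the midpoint rule).** *Let $R$ be any real rational function with $R(0)=R'(0)=1$.*

1. *If $R$ maps the upper half-plane into itself, then its order is at most two and all exact fits to admissible data have $\operatorname{Im}\hat\lambda>0$. Otherwise, for every $\lambda$ with $\operatorname{Im}\lambda>0$ and all sufficiently small $h$, some exact fit has $\operatorname{Im}\hat\lambda<0$.*
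2. *The following are equivalent.*
   - (a) *$R(\xi)=(1+\xi/2)/(1-\xi/2)$.*
   - (b) *For all admissible data with $a=0$, every exact fit has $\operatorname{Re}\hat\lambda=0$ and $\operatorname{Im}\hat\lambda>0$.*
   - (c) *$R$ has order at least two, and for all admissible data with $a<0$, every exact fit has $\operatorname{Re}\hat\lambda<0$ and $\operatorname{Im}\hat\lambda>0$.*

*Proof.* (1) Suppose that for one $\lambda$ with $\operatorname{Im}\lambda>0$, all exact fits lie in the upper half-plane along a sequence $h\to0$. Every solution $\xi_0$ of $R=1$ on the Riemann sphere is a limit of exact fits. These solutions are symmetric under conjugation, so each is real or infinite.

Use the local coordinate $t=\xi-\xi_0$, or $t=-1/\xi$ if $\xi_0=\infty$. Both preserve the upper half-plane. Write $R=1+bt^\nu+O(t^{\nu+1})$ with $b$ real and nonzero. The nearby exact fits are $t=(\lambda h/b)^{1/\nu}(1+o(1))$, one for each choice of the root. If $\nu\ge2$, the $\nu$th roots of $\lambda/b$ are nonreal and sum to zero, so one lies in the lower half-plane. Hence $\nu=1$ and $b>0$. Partial fractions now give
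$$H(\xi):=\frac1{1-R(\xi)}=-\frac1\xi+\beta+b_\infty\xi+\sum_n\frac{b_n}{\xi_n-\xi}, \tag{5}$$
with $\beta\in\mathbb R$, $b_\infty\ge0$, $b_n>0$ and $\xi_n\in\mathbb R\setminus\{0\}$. Thus $H$, and with it $R=1-1/H$, maps the upper half-plane into itself. This proves the second assertion.

Conversely, if $R$ preserves the upper half-plane, it also preserves the lower one. All exact fits then have positive imaginary part, so (5) holds. The coefficient of $\xi$ in its expansion at $0$ is $b_\infty+\sum b_n/\xi_n^2\ge0$. Order three would require $H=-1/\xi+1/2-\xi/12+O(\xi^2)$, which is impossible.

(2) Under (a), the only exact fit is $\xi=2(\sinh a+i\sin\theta)/(\cosh a+\cos\theta)$. This gives (b) and (c). Each of (b) and (c) implies (5), and (a) is the statement $H=1/2-1/\xi$.

Under (b), each $\xi_n$ is a limit of imaginary numbers, so the sum in (5) is empty. For an exact fit $iy$, equation (2) reads
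$$\beta+i\,(1/y+b_\infty y)=\tfrac12+\tfrac i2\cot(\theta/2).$$
So $\beta=1/2$ and $\cot(\theta/2)\ge4\sqrt{b_\infty}$. Letting $\theta\to\pi$ gives $b_\infty=0$.

Under (c), each $\xi_n$ is negative. Since $R$ is an open map, (c) also forces $|R|\ge1$, that is, $\operatorname{Re}H\le1/2$, on $\operatorname{Re}\xi>0$. Letting $\xi\to+\infty$ gives $b_\infty=0$ and $\beta\le1/2$. Order two requires $\beta+\sum b_n/\xi_n=1/2$. Hence the sum is empty and $\beta=1/2$. ∎

**Remark 3.1.** No polynomial of degree at least two preserves the upper half-plane. The conclusion on rotation direction in [1, Corollary 2.1] should therefore be read, for RK2 and RK3, as a statement about the principal branch.

## 4 Conclusion

On the principal branch, the sign of the learned damping follows a law of period four up to the Nyquist limit. RK4 always turns a conservative oscillation into a growing one. Taylor-type methods of orders $6,10,14,\dots$ never learn growth from conservative or damped oscillations. If the optimizer may return any global minimizer, the correct rotation direction cannot be guaranteed above order two, and the recommendation of the midpoint rule in [1] becomes a uniqueness theorem. We have not determined the threshold for damped data at order five, or for implicit Padé methods outside $0\le d\le2$.

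## Appendix: Proofs of the results in Section 2

### A.1 Preliminaries

Write $\xi=x+iy$, $T=T_p$, $T(iy)=C(y)+iS(y)$ and $\mu(y)=y^p/p!$. Comparing coefficients shows that $W=P_{n,p-n}$ satisfies Kummer's equation
$$\xi W''-(\xi+p)W'+nW=0. \tag{6}$$
From $T'=T-\xi^p/p!$ we get $\frac{d}{dy}|T(iy)|^2=2\mu\operatorname{Im}(i^p\,\overline{T(iy)})$. This gives an integral form of [6, Lemma 4.1]:
$$|T(iy)|^2-1=\begin{cases}-2\sigma_p\int_0^y\mu S\,dt,&p\text{ even},\\[2pt] -2\sigma_p\int_0^y\mu C\,dt,&p\text{ odd}.\end{cases} \tag{7}$$
For odd $p\ge3$, let $r$ be the $(p-1)$-fold integral of $1-\cos y$ from $0$. For $y\ge0$ it is nonnegative and increasing, and
$$C=\cos y-\sigma_pr,\qquad S=\sin y-\sigma_p\int_0^yr,\qquad \frac{y^{p+1}}{(p+1)!}-\frac{y^{p+3}}{(p+3)!}\le r\le\frac{y^{p+1}}{(p+1)!}. \tag{8}$$

Let $\ell\ge|\xi|$ denote arclength along a principal branch. By (3), $dz=(1-u)\,d\xi$, and $z$ moves along a ray. Suppose that $|u|\le B\ell^p<1$ on an initial arc. Then that arc contains no critical point, and integration gives
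$$|\xi-z|\le\varepsilon,\qquad\big||z|-\ell\big|\le\varepsilon,\qquad\text{where }\varepsilon=\frac{B\ell^{p+1}}{p+1}. \tag{9}$$

**Lemma A.1.** *If $T'(\zeta)=0$, then $|T(\zeta)|\ne1$. If $\zeta$ is also nonreal, then $T(\zeta)$ is nonreal.*

*Proof.* Put $n=p-1$, so that $T_n(\zeta)=0$ and $T(\zeta)=\zeta^p/p!$. By Schur's theorem [9, 10], $T_n$ is irreducible over $\mathbb Q$, with Galois group $A_n$ if $4\mid n$ and $S_n$ otherwise.

Suppose that $(\zeta\bar\zeta)^p=(p!)^2$. Apply each element of the group and take the geometric mean of the moduli. The roots of $T_n$ have product $\pm n!$, so $(n!)^{p/n}=p!$. This says $(n!)^{1/n}=n+1$, which is false.

Suppose next that $\zeta\ne\bar\zeta$ and $\zeta^p=\bar\zeta^p$. Then $n\ge2$ and the group is doubly transitive, so all roots have the same $p$th power. Hence $n!\,T_n(\xi)(\xi-\rho)=\xi^p-\zeta^p$ for some $\rho$. The coefficient of $\xi^n$ gives $\rho=n$, and that of $\xi^{n-1}$ gives $\rho=n-1$, a contradiction. ∎

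### A.2 Conservative cases

**Lemma A.2.** *Let $j\ge1$, $k\ge j+3$ and $W=P_{j,k}$, so that $Q(\xi)=W(-\xi)$.*

1. *For real $y$, $|W(iy)|\ge1$. The continuous argument $\chi(y)$ of $W(iy)$, with $\chi(0)=0$, satisfies $0\le\chi'\le j/p$.*
2. *For $|\xi|\le k$, $W(\xi)\ne0$ and $|W'/W|\le j/(p-|\xi|)$.*

*Proof.* (1) At $\xi=iy$, set $M=|W|^2$, $J=\operatorname{Re}(W'\overline W)$ and $K=|W'|^2$. These are even polynomials in $y$ of degree at most $2j$, and $\chi'=J/M$. With dots for $d/dy$, equation (6) gives
$$y\dot J=\tfrac y2\dot M+pJ-jM,\qquad y\dot K=2pK-2jJ,\qquad y\ddot M=p\dot M+2y(K-J).$$
For $0\le n\le j$, the coefficients of $y^{2n}$ therefore satisfy
$$J_n=\frac{j-n}{p-2n}M_n,\qquad K_n=\frac{j}{p-n}J_n,\qquad M_{n+1}=\frac{(k-n)J_n}{(n+1)(p-n)(p-2n-1)}.$$
Since $M_0=1$, induction gives $M_n\ge0$ and $0\le J_n\le(j/p)M_n$.

(2) Let $W_n=P_{n,k}$ and $s_n=W_n'/W_n$, so that $s_0=0$. We have $W_n'=\frac n{n+k}W_{n-1}$. Equation (6), with $n+k$ in place of $p$, becomes
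$$nW_n=D_nW_n',\qquad D_n=n+k+\xi(1-s_{n-1}).$$
If $W_{n-1}\ne0$ and $|1-s_{n-1}|\le1$, then $\operatorname{Re}D_n\ge n+k-|\xi|\ge n$. Hence $W_n\ne0$, $s_n=n/D_n$ and $|1-s_n|\le1$. Induction up to $n=j$ proves the claim. ∎

**Proof of Theorem 2.1 (directly computable cases).** The reflection $\xi\mapsto-\bar\xi$ exchanges the conservative principal branches of $R_{k,j}$ and $R_{j,k}$. So we may assume $d\ge0$. Parametrize the branch by $\theta$. Wherever $u\ne1$,
$$\xi'=\frac i{1-u},\qquad x'=-\frac{\operatorname{Im}u}{|1-u|^2}. \tag{10}$$
Near the origin $|R|$ increases with $x$. Thus $x$ initially has the sign opposite to that of $E(y)=|P(iy)|^2-|Q(iy)|^2$. Later, $x$ can vanish only at a positive zero of $E$.

If $d=0$, Ehle's theorem and the maximum principle give $|R|<1$ for $x<0$ and $|R|>1$ for $x>0$. Hence $x=0$ on the branch.

If $d=1$ or $2$, then $E$ is even, has degree $2k\le p+2$, and is $O(y^{p+1})$. It is therefore a positive multiple of $y^{2k}$, and $x<0$ throughout.

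If $(k,j)=(4,1)$, then $E=y^6(y^2-8)/14400$, so initially $x>0$. A zero of $x$ requires $\xi=i\sqrt8$, where $\cos\theta=\operatorname{Re}R=-97/99$. At that point $\operatorname{Im}u=\frac d{dy}\log|R(iy)|\ne0$. By (10), $x$ changes sign if it vanishes there. This proves the claim in these cases.

**Proof of Theorem 2.1 (all other cases).** Now $d\ge3$, and either $j=0$, or $j\ge1$ and $p\ge6$. Set $\psi(\theta)=\theta-2\chi(y(\theta))$, with $\chi=0$ when $j=0$. We first show that for $0<\theta<\pi$,
$$u\ne1,\qquad\psi'>0,\qquad0<\psi\le\theta. \tag{11}$$
For $j=0$, this follows from Lemma A.1.

For $j\ge1$, we have $k\ge5$ and $j/(p-3.5)\le4/7$. As long as $\ell\le3.5$ and $|x|\le0.35$, integrating $Q'/Q$ from $iy$ to $\xi$ and using Lemma A.2 gives $|Q(\xi)|^{-2}\le e^{0.4}<1.5$. On the branch $|P|=|Q|$, and $|c|\le1/(p\cdot p!)$. Hence $|u|\le B\ell^p$ with $B=1.5/(p\cdot p!)$.

For $p=6$, where $d=4$, this bound is at most $3.84/p$. For $p\ge7$, it is at most $1.92/p$. In both cases $|u|<d/p$, and (9) holds with $\varepsilon\le0.32$. So $|x|\le0.32$ and $\ell\le\pi+0.32<3.5$. By continuity, these bounds persist for all $\theta<\pi$. Finally, (10) gives $|y'|<1/(1-d/p)=p/(2j)$. Lemma A.2(1) now yields (11).

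On the branch, $u=U(\xi,\theta)$, where $U(\xi,\theta)=c\,\xi^pe^{-i\theta}/Q(\xi)^2$. At the point $iy=iy(\theta)$ of the imaginary axis,
$$U(iy,\theta)=|U|\,i^de^{-i\psi},\qquad\text{so}\qquad-\operatorname{Im}U(iy,\theta)=\sigma_d|U|\,g(\psi).$$
Here $g=\sin$ for even $d$ and $g=\cos$ for odd $d$. The difference $\operatorname{Im}U(\xi,\theta)-\operatorname{Im}U(iy,\theta)$ is $x$ times a continuous function of $\theta$. Thus (10) takes the form
$$x'=\tau(\theta)\,x+\sigma_d\gamma(\theta)\,g(\psi),$$
with $\tau,\gamma$ continuous on $[0,\pi)$ and $\gamma>0$ for $\theta>0$. With $\omega=\exp(-\int_0^\theta\tau)$, we obtain
$$\sigma_d\,\omega(\theta)\,x(\theta)=\int_0^\theta\omega\gamma\,g(\psi)\,dt.$$
For even $d$, the integrand is positive by (11). For odd $d$, the integral increases strictly while $\psi<\pi/2$, hence at least on $[0,\pi/2]$, and decreases strictly afterwards. It therefore has at most one zero $\theta^*$ in $(0,\pi)$, with $\theta^*>\pi/2$, and it changes sign there. If there is no zero, put $\theta^*=\pi$.

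**Proof of Theorem 2.1 (location of $\theta^*$ for $T_p$).** For $p=3$, the roots of $6(T+1)=\xi^3+3\xi^2+6\xi+12$ have negative real part by the Routh–Hurwitz criterion. So $x<0$ for $\theta$ near $\pi$. By (7), the crossing is at $i\sqrt3$, where $T=e^{2\pi i/3}$.

Let $p\ge5$ be odd. In the disc $|\xi|\le2.2$, every point with $|T|=1$ has $|u|=|\xi|^p/p!<1$, and hence $\partial_x\log|T|>0$. So each horizontal chord contains at most one such point, where $|T|$ crosses $1$ upward. By (7), the branch satisfies
$$\operatorname{sign}x=\sigma_p\operatorname{sign}I(y),\qquad I(y)=\int_0^yt^pC(t)\,dt,$$
in this disc. Apply (9) with $B=1/p!$ at $\ell=2.2$. It gives $\theta<2.4$ and $2.2-2\varepsilon\le y\le2.2$. It remains to show $I(y)<0$.

For $p=5$, we have $\varepsilon<0.16$. The function $I=y^6(40-15y^2+y^4)/240$ is negative on $[1.88,2.2]$.

For $p\ge7$, we have $\varepsilon<0.014$, and $C\le\cos t+0.014$ on $[0,2.2]$. So $C\le1.014$ on $[0,1.6]$, $C\le0$ on $[1.6,1.9]$, and $C\le-0.3$ on $[1.9,2.2]$. For $2.17\le y\le2.2$,
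$$(p+1)I(y)\le1.014\cdot1.6^{p+1}+0.3\cdot1.9^{p+1}-0.3\cdot2.17^{p+1}<0. \tag{12}$$
The last inequality holds at $p=7$, and hence for larger $p$. Thus $\theta^*<2.4$.

Finally, fix any $\ell\in(\pi/2,2.2]$ and let $p\to\infty$. Then $\varepsilon\to0$ and $(p+1)I(y)/y^{p+1}\to\cos\ell<0$. Hence $\theta^*\to\pi/2$. ∎

### A.3 Dissipative cases

**Proof of Lemma 2.2.** Along the way we prove, for $0<\theta\le\pi$,
$$\alpha_p(\theta)>-0.3\,\theta\quad(p=3,4),\qquad|\alpha_p(\theta)|<0.1\,\theta\quad(p\ge7). \tag{13}$$

For $p=3,4$, we have $S=y-y^3/6$ and take $y_p=\sqrt6$. For $p=3$, $|T|^2\varphi'=CS'-SC'=1+y^4/12$. By (7), $-\alpha_3'=\mu C/(1+y^4/12)<0.1$.

For $p=4$, $|T|^2\varphi'=1-y^4/24+y^6/144\ge7/9$. By (7), $\alpha_4$ decreases, and $-\alpha_4'\le\frac97\mu S<0.21$ for $y^2\le2$. For the remaining range we use these values:

| $y^2$ | $2$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|
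| $T(iy)$ | $(1+4\sqrt2\,i)/6$ | $(-1+2i)/3$ | $(-11+4\sqrt5\,i)/24$ | $-1/2$ |
| lower bound on $\varphi$ | $1.39$ | $2.03$ | $2.45$ | |
| upper bound on $-\alpha_4$ | | $0.30$ | $0.53$ | $0.70$ |

By monotonicity, $-\alpha_4/\theta\le\max(0.30/1.39,\ 0.53/2.03,\ 0.70/2.45)<0.3$ there.

For $p\ge7$, put $Y=\pi$ if $p=7$ and $Y=3.5$ otherwise. On $[0,Y]$, we have $\mu\le0.6$ and
$$|T(iy)-e^{iy}|\le\frac{y^{p+1}}{(p+1)!}\le0.24\,\frac yY.$$
So $|u|\le0.6/0.76<1$ and $\varphi'=1-\operatorname{Re}u>0$. Moreover,
$$|\log T(iy)-iy|\le1.15\,\frac{y^{p+1}}{(p+1)!}\le0.09\,y. \tag{14}$$
For $p\ge8$, this gives $\varphi(3.5)>\pi$. For $p=7$, (8) gives $S(\pi)<0$. In both cases $\varphi$ reaches $\pi$ before $Y$. Finally, (14) implies (13), since $0.09/0.91<0.1$. ∎

The stability region of $T_p$ may meet the imaginary axis in many intervals. The next lemma shows that no amount of damping can carry a principal branch to a distant one.

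**Lemma A.3.** *Let $p\ge3$ and $p\ne5,6$. For admissible data, a principal branch of $T_p$ can meet the imaginary axis only at points $iy$ with $0<y<y_p$.*

*Proof.* At such a meeting point, $y>0$, $S(y)>0$ and $|T(iy)|\le1$. This settles $p=3$. Assume $p\ge4$.

*Step 1: the zeros of $S$ for $p\equiv1\pmod4$.* Here $p\ge9$. By (8), $S$ is positive on $(0,\pi]$ and at $2\pi$, and strictly convex on $[\pi,2\pi]$. Also $S(3\pi/2)\le-1+(3\pi/2)^{11}/11!<0$. So $S$ has a second positive zero $\tilde y\in(3\pi/2,2\pi)$, and $S\le0$ on $[y_p,\tilde y]$.

For $p=9$ and $13$, it now suffices to show $C>1$ on $[\tilde y,\infty)$. In both cases (8) gives $r(7)>2$, which covers $y\ge7$. For $p=9$, we have $r(3\pi/2)>1$ and $\cos y\ge0$ on $[3\pi/2,7]$. For $p=13$, we have $S(5.9)<0$, so $\tilde y>5.9$. Also $r(5.9)>0.6$ and $\cos y>0.75$ on $[5.9,7]$. This settles both orders, and we exclude them below.

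*Step 2: a half-disc containing the branch.* Let $|\xi|\ge p+\frac12$ and $q=p/\xi$. Then $T=(\xi^p/p!)\sum_{n=0}^pb_nq^n$, with $1=b_0=b_1\ge b_2\ge\dots\ge b_p>0$. As in the Eneström–Kakeya argument, $|(1-q)\sum b_nq^n|\ge1-|q|^2$. Hence
$$|T|\ge\frac{|\xi|^p(1-|q|)}{p!}\ge\frac{p^{p-1}}{2\,p!}>1.$$
So for $h>0$ the branch lies in $D=\{|\xi|<p+\frac12,\ y>0\}$.

*Step 3: a barrier.* Put $y_0=\tilde y$ if $p\equiv1\pmod 4$, and $y_0=y_p$ otherwise. Then $w_0=T(iy_0)$ is real. By Lemma A.1, $T'\ne0$ wherever $T$ is real in $D$. The curve $\operatorname{Im}T=0$ through $iy_0$ is therefore a simple arc $\Gamma$, parametrized by $w=T(\xi)$, which joins two points of $\partial D$. We claim that $\Gamma$ meets the imaginary axis exactly once, and transversally.

On $\Gamma$, let $\eta=\sqrt\xi$, taken in the first quadrant, and let $V=2\eta T'(\xi)\neq0$. Since $d\xi/dw=1/T'$, equation (6) with $n=p$ gives
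$$\frac{dV}{dw}=A-\frac{4pw}V,\qquad A=2\eta+\frac{2p+1}\eta.$$
We have $\operatorname{Re}A>0$, and $\operatorname{Im}A<0$ because $|\eta|^2<p+\frac12$. Since $w$ is real, $\operatorname{Re}V$ has positive derivative at each of its zeros, and $\operatorname{Im}V$ has negative derivative at each of its zeros. At any point $iy$ of $\Gamma$,
$$T'=w-i^p\mu,\qquad V=\sqrt{2y}\,(1+i)\,T'.$$
There are three cases.

- *$p$ even.* At axis points $T'$ is real, and $\operatorname{Re}V=\operatorname{Im}V=\sqrt{2y}\,T'$. At $w_0$ we have $T'=S'(y_p)<0$. So $\operatorname{Re}V<0$ for $w\le w_0$, and $\operatorname{Im}V<0$ for $w\ge w_0$. Hence $T'<0$ at every axis point.
- *$p\equiv3\pmod4$.* At axis points $\operatorname{Im}V=\sqrt{2y}\,(w+\mu)$. By (8) and (14), $\pi/1.09\le y_p<\pi$, so $w_0\le\cos y_p<-0.9<-\mu(y_p)$. Thus $\operatorname{Im}V<0$ for $w\ge w_0$. Since $w<0$ for $w\le w_0$ as well, $\operatorname{Re}T'=w<0$ at every axis point.
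- *$p\equiv1\pmod4$, $p\ge17$.* At axis points $\operatorname{Im}V=\sqrt{2y}\,(w-\mu)$. By (8), both $\mu(\tilde y)$ and $|\sin\tilde y|$ are at most $(2\pi)^{17}/17!<0.11$. So $w_0\ge\cos\tilde y>0.9>\mu(\tilde y)$. Thus $\operatorname{Im}V>0$ for $w\le w_0$. Since $w>0$ for $w\ge w_0$ as well, $\operatorname{Re}T'=w>0$ at every axis point.

In each case, $dx/dw=\operatorname{Re}(1/T')$ has the same strict sign at all zeros of $x$ on $\Gamma$. There is therefore only one zero, which proves the claim.

It follows that $\Gamma$ separates, within $D$, the part of the axis below $iy_0$ from the part above it. Since $T'(0)=1$, a small half-disc at the origin misses $\Gamma$, so the branch starts on the lower side. It never meets $\Gamma$, because $\operatorname{Im}T>0$ along the branch. Hence its axis points have $y<y_0$. The condition $S(y)>0$ then gives $y<y_p$. ∎

**Proof of Theorem 2.2.** Part (3) follows from (14). We next prove part (2). By Lemma A.3 and (4), on any principal branch
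$$x=0\quad\Longrightarrow\quad a=\alpha_p(\theta). \tag{15}$$
Put $\kappa=0.3$ for $p=3,4$ and $\kappa=0.1$ for $p\ge7$. The ratio $a/\theta$ is constant along a branch. If $a\le-\kappa\theta$, then $x<0$ for small $h$, and by (13) and (15) it never vanishes. This agrees with the asserted formula.

For weaker damping, define
$$\Delta=\{a\ge-0.3\,\theta,\ 0<\theta<\pi\}\quad(p=3,4),\qquad\Delta=\{|a|\le0.1\,\theta,\ 0<\theta<\pi\}\quad(p\ge7).$$
For $p=7$, restrict $\Delta$ further to $\theta\le2.5$. We check that principal branches meet no critical point while $z\in\Delta$.

- *$p=3,4$.* If $z\in\Delta$ and $\operatorname{Re}e^z>0$, then $|e^z|\ge e^{-0.15\pi}>0.6$. So it suffices that the nonreal critical values have positive real part and modulus below $0.6$. For $T_3$ they are $(1\pm i)/3$. For $T_4$, the critical points solve $\zeta^3+3\zeta^2+6\zeta+6=0$, whose real root lies in $(-1.6,-1.59)$. By Vieta's formulas, the other two satisfy $3.75<|\zeta|^2<3.78$ and $-0.71<\operatorname{Re}\zeta<0$. Hence $\pi/2<|\arg\zeta|<5\pi/8$, and $\zeta^4/24$ has the required properties.
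- *$p\ge7$.* Here $|u|=|\xi|^pe^{-a}/p!\le1.37\,\ell^p/p!$. For $p\ge8$ and $\ell\le3.5$, we get $|u|<0.77$ and $\varepsilon<0.3$ in (9). As $|z|<3.16$, the arclength never reaches $3.5$. For $p=7$ and $\ell\le3$, we get $|u|<0.6$ and $\varepsilon<0.23$. As $|z|<2.52$, the arclength never reaches $3$.

Thus on the star-shaped set $\Delta\cup\{0\}$, the principal branches form a single analytic inverse $\Xi$ of $\log T$. By (13), the curve $\alpha_p(\theta)+i\theta$ lies in $\Delta$ over the relevant range of $\theta$. The identity $\Xi(\log T(iy))=iy$ holds for small $y$, and hence along this curve. There $\Xi'=T/T'$ has positive real part, because $\operatorname{Re}(T'/T)=\varphi'>0$.

Fix $\theta$ and consider $a\mapsto\operatorname{Re}\Xi(a+i\theta)$ on $[-\kappa\theta,0]$. This function is negative at the left endpoint. By (15), it can vanish only at $a=\alpha_p(\theta)$. If that point lies in the interval, the function does vanish there, with positive derivative. This proves part (2), except when $p=7$ and $\theta>2.5$.

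For $p=7$ and $\theta=\varphi(y)\ge2.5$, (14) gives $2.17<y<\pi$. By (8), $C\le\cos t<0$ on $[2.17,\pi]$, so (12) gives $I(y)<0$. Then (7) gives $\alpha_7(\theta)>0$. Every branch with $a\le0$ therefore has $x<0$ at $\theta=2.5$, and by (15) it keeps this sign. Part (2) is proved.

We turn to part (1). If $p\equiv2\pmod4$ and $p\ge10$, then $\alpha_p>0$ on $(0,\pi)$ by (7), and part (2) applies. If $p=2$ or $6$, then $S>0$ on $(0,\infty)$, so (7) gives $|T(iy)|>1$ for all $y>0$. The same inequality is clear for $p=1$. For these three orders the branch never meets the axis. It starts in the left half-plane, by $\xi=\lambda h+O(h^2)$ if $a<0$ and by Theorem 2.1 if $a=0$.

For every other $p$, Theorem 2.1 provides conservative data with $\operatorname{Re}\hat\lambda>0$. By Lemma A.1, that branch avoids the critical points. By Lemma 2.1, the inequality persists when a small damping is added. ∎
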